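\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{A Short Proof of Mesh Independence of the Majorized ABCD Method\\
for Sparse PDE-constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mesh independence theorem of Song, Sun and Toh for the majorized accelerated
block coordinate descent (mABCD) method asserts that the discrete and continuous
convergence factors satisfy $\tau_h\le\tau+Ch$. A short proof of the two-sided
estimate $|\tau_h-\tau|\le Ch$ is given, based on the resolvent identity and one
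elementary lemma on mass lumping. The original paper contains two different
formulas for $\tau_h$, and the estimate holds for the one used in its proof. For
the other one we determine the limit, with the same rate, and find that it is in
general larger than $\tau$. Two approximation properties that the original proof
uses tacitly are stated as hypotheses, and examples show that neither can be
omitted.

\medskip\noindent
\textbf{Keywords} PDE-constrained optimization $\cdot$ Accelerated block
coordinate descent $\cdot$ Mesh independence $\cdot$ Mass lumping $\cdot$
Resolvent identity
\end{abstract}

\section{Introduction}\label{sec:1}

An optimization problem constrained by a partial differential equation (PDE) is
solved on a mesh, and it matters in practice whether a finer mesh requires more
iterations. In this paper we study this question for the elliptic control problem
\begin{equation}\label{P}
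\left\{\begin{aligned}
&\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\
 \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2+\beta\|u\|_{L^1(\Omega)}\\
&\qquad\text{s.t.}\quad Ly=u+y_r\ \text{ in }\Omega,\qquad
 u\in U_{ad}=\{v:\ a\le v\le b\ \text{a.e.}\}.
\end{aligned}\right.\tag{P}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain whose
boundary $\Gamma$ is polyhedral or $C^{1,1}$. The data satisfy
$y_d,y_r\in L^2(\Omega)$, $a\le0\le b$ and $\alpha,\beta>0$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, and also $\|\cdot\|$ for the operator norm on that space.

\begin{assumption}\label{as:L}
$Ly=-\sum_{i,j}\partial_{x_j}(a_{ij}y_{x_i})+c_0y$, where
$a_{ij},c_0\in L^\infty(\Omega)$, $c_0\ge0$, and the matrix $(a_{ij})$ is
symmetric and uniformly positive definite.
\end{assumption}

The bilinear form
$a(y,v)=\int_\Omega(\sum_{i,j}a_{ij}y_{x_i}v_{x_j}+c_0yv)\,dx$ on $H_0^1(\Omega)$
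defines a positive self-adjoint operator $A$ in $L^2(\Omega)$. Its bounded inverse
is denoted by $E$.

Let us recall the earlier work. Stadler \cite{Stadler} used the $L^1$ cost to
obtain controls with small support. Song, Chen and Yu \cite{SCY} solved the
discretized dual of \eqref{P} by combining Cui's mABCD method \cite{Cui} with the
symmetric Gauss--Seidel (sGS) decomposition of Li, Sun and Toh \cite{LST}. The
error in the dual objective after $k$ steps is at most $4\tau_h/(k+1)^2$, and the
corresponding bound in function space has a factor $\tau$ in place of $\tau_h$.
The main theorem of Song, Sun and Toh \cite[Theorem 4]{SST} compares the two
factors. It states that
\begin{equation}\label{goal}
\tau_h\le\tau+Ch\qquad\text{for all sufficiently small }h,
\end{equation}
provided that the discrete initial point interpolates the continuous one and the
discrete dual solutions converge in $L^2$ with order $h$. The earlier preprint
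\cite{SCY2} is on the same subject. Its full text was not available to us, and all
comparisons below are with \cite{SST}.

The proof in \cite{SST} introduces three coupled elliptic systems, invokes a second
order finite element error estimate for them, and expands $\tau_h$ into eight
terms. Its treatment of mass lumping rests on an $L^1$ interpolation estimate,
which calls for an $H^1$ bound that is not among the hypotheses. Our proof needs no
auxiliary system, no second order estimate and no derivative of the dual solution.
We write the operator in $\tau$ as a rational function of $E$. The matching matrix
in $\tau_h$ is the same function of the Galerkin solution operator, so the
resolvent identity compares them in one line. The lumping term is a squared
distance to piecewise constants, and we bound it by passing to a mesh of size
$\sqrt h$.

The tools are classical. Comparing solution operators is a standard device
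\cite{Thomee}, and so is the lumping estimate in terms of gradients
\cite[Chapter 15]{Thomee}. The element computation is the one behind Wathen's
eigenvalue bounds \cite{Wathen}. The passage to a coarser mesh is borrowed from
the inverse theorems of approximation theory \cite[Chapter 7]{DL}.

Read literally, \cite[Theorem 4]{SST} is false, so we must say exactly what is
proved here.
\begin{itemize}
\item The factor defined in \cite[Theorem 3]{SST} differs from the one that is
written down in \cite[(4.6)]{SST} and then estimated. We call them $\tau_h^\gamma$
and $\tau_h$, respectively, and determine both up to $O(h)$. Inequality
\eqref{goal} holds for $\tau_h$. It holds for $\tau_h^\gamma$ only when the
$\mu$-component of the initial point is already optimal. In both cases the
iteration count is bounded independently of the mesh.
\item The estimates \cite[(4.9), (4.10)]{SST} use convergence rates for the
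interpolant of the initial point and for the Galerkin method. These rates do not
follow from the printed hypotheses. We state them, to first order only, as
Assumption~\ref{as:approx}, and we show that \eqref{goal} fails if either is
dropped.
\end{itemize}

Sections \ref{sec:2} and \ref{sec:3} define the continuous and the discrete
factors. Section \ref{sec:4.1} contains the whole proof of the theorem, Section
\ref{sec:4.2} contains the counterexamples, and Section \ref{sec:5} concludes.

\section{Duality-based approach}\label{sec:2}

This section recalls from \cite{SST} where the factor $\tau$ comes from.

\subsection{The dual problem}

With $z=(\lambda,p,\mu)$, the dual of \eqref{P} is
\begin{equation}\label{D}
\min\ \Phi(z):=\frac12\|Ap-y_d\|^2+\frac1{2\alpha}\|p-\lambda-\mu\|^2
+\langle p,y_r\rangle+\delta_{[-\beta,\beta]}(\lambda)
+\delta^*_{U_{ad}}(\mu)-\frac12\|y_d\|^2.\tag{D}
\end{equation}
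Here $\delta_{[-\beta,\beta]}$ is the indicator function of the constraint
$|\lambda|\le\beta$, and $\delta^*_{U_{ad}}$ is the support function of $U_{ad}$.
In the blocks $v=(\lambda,p)$ and $w=\mu$, the objective has the form
$\theta(v,w)=f(v)+g(w)+\phi(v,w)$, where $f$ and $g$ are closed proper convex
functions and $\phi=\frac1{2\alpha}\|p-\lambda-\mu\|^2$ is a convex quadratic.

\subsection{The mABCD method and its convergence factor}

For an objective $\theta$ of this form, let $\mathcal Q$ be the Hessian of $\phi$.
Choose self-adjoint operators $\mathcal D_i\succeq0$ with
$\mathcal Q_{ii}+\mathcal D_i\succ0$, $i=1,2$, and write $\|x\|_{\mathcal D}^2$ for
the quadratic form of an operator or matrix $\mathcal D$. Starting from $t_1=1$ and
$\tilde z^1=z^0\in\operatorname{dom}\theta$, the mABCD method computes
\begin{align*}
v^k&=\arg\min_v\ f(v)+\phi(v,\tilde w^k)+\tfrac12\|v-\tilde v^k\|^2_{\mathcal D_1},\\
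w^k&=\arg\min_w\ g(w)+\phi(v^k,w)+\tfrac12\|w-\tilde w^k\|^2_{\mathcal D_2},\\
t_{k+1}&=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\qquad
\tilde z^{k+1}=z^k+\tfrac{t_k-1}{t_{k+1}}(z^k-z^{k-1}).
\end{align*}
Cui's theorem (\cite[Theorem 3.2]{Cui}, as quoted in \cite[Theorem 1]{SST}) states
that, for every minimizer $z^*$ and every $k\ge1$,
\begin{equation}\label{cui}
\theta(z^k)-\theta(z^*)\le\frac{4}{(k+1)^2}\cdot\frac12\|z^0-z^*\|_{\mathcal S}^2,
\qquad \mathcal S=\operatorname{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{22}).
\end{equation}
The number $\frac12\|z^0-z^*\|^2_{\mathcal S}$ is the \emph{convergence factor}. We
use \eqref{cui} only in Corollary \ref{cor}, in finite dimensions.

Fix an initial point $z^0$ and a solution $z^*$ of \eqref{D}, and put
$e=\lambda^*-\lambda^0$ and $m=\mu^*-\mu^0$. The sGS choice
$\mathcal D_1=\frac1\alpha\operatorname{Diag}((I+\alpha A^2)^{-1},0)$,
$\mathcal D_2=0$ gives the factor $\tau$ of \cite[Theorem 2]{SST}:
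\begin{equation}\label{tau}
2\alpha\tau=\langle e,(I+\alpha A^2)^{-1}e\rangle+\|m\|^2 .
\end{equation}

\section{Finite element discretization}\label{sec:3}

\subsection{Piecewise linear elements}

The meshes are the regular and quasi-uniform ones of \cite[Assumption 4]{SST}.
Below, $C$, $c$ and the constants in $O(\cdot)$ are positive and independent of $h$.

\begin{assumption}\label{as:mesh}
For each $h\in(0,\hat h]$, $\mathcal T_h$ is a simplicial triangulation of a convex
domain $\Omega_h\subset\Omega$ with mesh size $h$. Every cell contains a ball of
radius $\kappa h$, where $\kappa>0$ is fixed. The boundary vertices lie on $\Gamma$,
$|\Omega\setminus\Omega_h|\le Ch^2$, and $\Omega_h=\Omega$ if $\Omega$ is polyhedral.
\end{assumption}

Let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions
that vanish outside $\Omega_h$. Let $\phi_i$ be its nodal basis, attached to the
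interior nodes $x_i$, and let $I_hw=\sum_iw(x_i)\phi_i$. The coefficient vector of
$v_h\in Y_h$ is written $\mathbf v_h$. The stiffness, mass and lumped mass matrices
are
\[
K_h=\big(a(\phi_i,\phi_j)\big),\qquad M_h=\big(\langle\phi_i,\phi_j\rangle\big),
\qquad W_h=\operatorname{diag}\Big(\int_\Omega\phi_i\,dx\Big).
\]
The Galerkin solution operator $E_h:L^2(\Omega)\to Y_h$ is defined by
$a(E_hf,v_h)=\langle f,v_h\rangle$ for all $v_h\in Y_h$. It is self-adjoint on
$L^2(\Omega)$, and its restriction to $Y_h$ has the matrix $K_h^{-1}M_h$.

Let $Q_hw$ equal $w$ minus its mean value on each cell, and zero outside $\Omega_h$.
Then $\|Q_hw\|\le\|w\|$. We shall use the cellwise Poincar\'e inequality and the
inverse inequality \cite[Chapter 4]{BS}:
\begin{equation}\label{textbook}
\|Q_hw\|\le Ch\|\nabla w\|\quad(w\in H^1(\Omega)),\qquad
\|\nabla v_h\|\le Ch^{-1}\|v_h\|\quad(v_h\in Y_h).
\end{equation}

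The two properties used tacitly in \cite{SST} take the following form; see also
Remark \ref{rem:hyp}.

\begin{assumption}\label{as:approx}
{\rm(a)} $\|z^0-I_hz^0\|=O(h)$.\qquad {\rm(b)} $\|E-E_h\|=O(h)$.
\end{assumption}

Part (a) holds, for instance, if $z^0$ is Lipschitz and vanishes on $\Gamma$. Part
(b) is a weak form of a standard estimate, whose proof we include for completeness.

\begin{proposition}\label{prop}
If the $a_{ij}$ are Lipschitz continuous, then Assumption {\rm\ref{as:approx}(b)}
holds.
\end{proposition}

\begin{proof}
Let $y=Ef$. Since $\Omega$ is convex, $\|y\|_{H^2(\Omega)}\le C\|f\|$
\cite[Theorem 3.2.1.2]{Grisvard}. On $\Omega_h$ we have the interpolation estimate
$\|y-I_hy\|_{H^1(\Omega_h)}\le Ch\|y\|_{H^2(\Omega)}$ \cite[Chapter 4]{BS}. Galerkin
orthogonality, H\"older's inequality on $\Omega\setminus\Omega_h$ and the embedding
$H^2\subset W^{1,4}$ give
\[
0\le\langle f,(E-E_h)f\rangle=\min_{v_h\in Y_h}a(y-v_h,y-v_h)
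\le Ch^2\|y\|_{H^2}^2+C|\Omega\setminus\Omega_h|^{1/2}\|y\|^2_{W^{1,4}}
\le Ch\|f\|^2 .
\]
As $E-E_h$ is self-adjoint, this bounds its norm.
\end{proof}

\subsection{The discrete convergence factors}

Let $\mathbf y_d,\mathbf y_r$ represent the projections of $y_d,y_r$ onto $Y_h$. The
discrete dual problem is
\begin{equation}\label{Dh}
\begin{aligned}
\min\ \Phi_h:={}&\frac12\|K_h\mathbf p-M_h\mathbf y_d\|^2_{M_h^{-1}}
+\frac1{2\alpha}\|\mathbf p-\boldsymbol\lambda-\boldsymbol\mu\|^2_{M_h}
+\mathbf p^TM_h\mathbf y_r\\
&+\delta_{[-\beta,\beta]}(\boldsymbol\lambda)+\delta^*_{[a,b]}(M_h\boldsymbol\mu)
-\frac12\|\mathbf y_d\|_{M_h}^2.
\end{aligned}\tag{$\mathrm D_h$}
\end{equation}
Let $z_h^*\in Y_h^3$ be a solution and let $z_h^0=I_hz^0$. Put
\[
e_h=\lambda_h^*-\lambda_h^0,\qquad m_h=\mu_h^*-\mu_h^0,\qquad
B_h=M_h(M_h+\alpha K_hM_h^{-1}K_h)^{-1}M_h,\qquad\gamma=n+2 .
\]
The first proximal operator in \cite{SST} is
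$\mathcal D_{1h}=\frac1\alpha\operatorname{Diag}(B_h+W_h-M_h,0)$. With
$\mathcal D_{2h}=0$, as in the continuous method, the convergence factor is given by
\begin{equation}\label{tauh}
2\alpha\tau_h=\|\mathbf e_h\|^2_{B_h}+\|\mathbf e_h\|^2_{W_h-M_h}+\|m_h\|^2 .
\end{equation}
This is the quantity \cite[(4.6)]{SST} that the original proof estimates. There the
first term appears as $\int_\Omega e_hq_h^1\,dx$, where
$(M_h+\alpha K_hM_h^{-1}K_h)\mathbf q_h^1=M_h\mathbf e_h$. The second appears as
$\|I_h(e_h^2)-e_h^2\|_{L^1(\Omega)}$, which is the same because
$I_h(e_h^2)\ge e_h^2$ by convexity.

To obtain the $\mu$-step in closed form, \cite[Algorithm 5]{SST} takes
$\mathcal D_{2h}=\frac1\alpha(\gamma M_hW_h^{-1}M_h-M_h)$ instead. Its factor, the
one in \cite[Theorem 3]{SST}, is given by
\begin{equation}\label{taug}
2\alpha\tau_h^\gamma=\|\mathbf e_h\|^2_{B_h}+\|\mathbf e_h\|^2_{W_h-M_h}
+\gamma\|\mathbf m_h\|^2_{M_hW_h^{-1}M_h}.
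\end{equation}

\section{Robustness under mesh refinement}\label{sec:4}

\subsection{The mesh independence theorem}\label{sec:4.1}

We first show that convergence in $L^2$ is enough to control mass lumping.

\begin{lemma}\label{lem}
For every $v_h\in Y_h$,
\begin{equation}\label{lump}
\|\mathbf v_h\|^2_{W_h-M_h}=(n+1)\|Q_hv_h\|^2 .
\end{equation}
In particular $M_h\preceq W_h\preceq\gamma M_h$. If a family $v_h\in Y_h$ satisfies
$\|v_h-v\|=O(h)$ for some $v\in L^2(\Omega)$, then
$\|\mathbf v_h\|^2_{W_h-M_h}=O(h)$.
\end{lemma}

\begin{proof}
The mass matrix of a cell $T$ has the entries $|T|(1+\delta_{ij})/((n+1)(n+2))$. If
$v_h$ has the vertex values $v_0,\dots,v_n$ and the mean $\bar v$ on $T$, it follows
that
\[
\frac{|T|}{n+1}\sum_{i=0}^nv_i^2=(n+2)\int_Tv_h^2\,dx-(n+1)|T|\bar v^2
=\int_Tv_h^2\,dx+(n+1)\int_T(v_h-\bar v)^2dx .
\]
Summing over $T$ gives \eqref{lump}. For the last claim, compare $v_h$ with the
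member $v_\eta$ of the same family, where $\eta=\sqrt h$ and $h$ is small. By
\eqref{textbook},
\[
\|Q_hv_h\|\le\|v_h-v_\eta\|+Ch\|\nabla v_\eta\|
\le C(h+\eta)+C\frac h\eta\|v_\eta\|=O(\sqrt h).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm}
Let Assumptions {\rm\ref{as:L}--\ref{as:approx}} hold. Let $z^*$ and $z_h^*$ solve
\eqref{D} and \eqref{Dh}, with $\|z^*-z_h^*\|=O(h)$, and let $z_h^0=I_hz^0$. Then
there are $h^*\in(0,\hat h]$ and $C$ such that, for all $h\in(0,h^*]$,
\begin{equation}\label{main1}
|\tau_h-\tau|\le Ch
\end{equation}
and
\begin{equation}\label{main2}
\Big|\tau_h^\gamma-\tau-\frac{\gamma-1}{2\alpha}\|\mu^*-\mu^0\|^2\Big|\le Ch .
\end{equation}
Thus \eqref{goal} holds for $\tau_h$, and it holds for $\tau_h^\gamma$ if and only if
$\mu^0=\mu^*$.
\end{theorem}

\begin{proof}
By hypothesis, $\|e_h-e\|+\|m_h-m\|=O(h)$. Consider the self-adjoint operators
\[
R=I-\alpha(\alpha I+E^2)^{-1},\qquad R_h=I-\alpha(\alpha I+E_h^2)^{-1}
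\]
on $L^2(\Omega)$, which lie between $0$ and $I$. Since $E=A^{-1}$, we have
$R=(I+\alpha A^2)^{-1}$. In the same way, the restriction of $R_h$ to $Y_h$ has the
matrix $(I+\alpha(M_h^{-1}K_h)^2)^{-1}=M_h^{-1}B_h$, so that
$\|\mathbf e_h\|_{B_h}^2=\langle e_h,R_he_h\rangle$. Subtracting \eqref{tau} from
\eqref{tauh} gives
\begin{equation}\label{identity}
2\alpha(\tau_h-\tau)=\langle e,(R_h-R)e\rangle+\langle e_h-e,R_h(e_h+e)\rangle
+\langle m_h-m,m_h+m\rangle+\|\mathbf e_h\|^2_{W_h-M_h}.
\end{equation}
The last term is $O(h)$ by Lemma \ref{lem}, and the two middle terms are $O(h)$ by
the Cauchy--Schwarz inequality. For the first term, the resolvent identity yields
\[
\|R_h-R\|=\alpha\big\|(\alpha I+E_h^2)^{-1}(E_h^2-E^2)(\alpha I+E^2)^{-1}\big\|
\le\frac{\|E_h\|+\|E\|}{\alpha}\,\|E_h-E\|=O(h).
\]
This proves \eqref{main1}.

Next, $W_h^{-1}\preceq M_h^{-1}$ and $(W_h-M_h)W_h^{-1}(W_h-M_h)\succeq0$ imply
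\[
0\preceq M_h-M_hW_h^{-1}M_h\preceq W_h-M_h .
\]
Lemma \ref{lem}, applied to $m_h$, therefore gives
$\|\mathbf m_h\|^2_{M_hW_h^{-1}M_h}=\|m_h\|^2+O(h)$. Hence
$2\alpha(\tau_h^\gamma-\tau_h)=(\gamma-1)\|m\|^2+O(h)$, and \eqref{main2} follows
from \eqref{main1}.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem {\rm\ref{thm}}, let $h\le h^*$ and $\epsilon>0$. The
method with $\mathcal D_{2h}=0$ satisfies $\Phi_h(z_h^k)-\min\Phi_h\le\epsilon$ for
all $k\ge2\sqrt{(\tau+Ch)/\epsilon}$. For {\rm\cite[Algorithm 5]{SST}} the same holds
for all $k\ge2\sqrt{(\gamma\tau+Ch)/\epsilon}$.
\end{corollary}

\begin{proof}
Insert \eqref{main1} and \eqref{main2} into \eqref{cui}, and note that
$\|m\|^2\le2\alpha\tau$.
\end{proof}

\begin{remark}\label{rem:hyp}
The proof uses no approximation property beyond those used in \cite{SST}. Assumption
\ref{as:approx}(a) is used in the last step of \cite[(4.9)]{SST} and again in
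\cite[(4.10)]{SST}. Assumption \ref{as:approx}(b) serves only to give
$\|Re-R_he\|=O(h)$, and it may be replaced by this condition. The functions $Re$ and
$R_he$ are called $q^1$ and $\tilde q_h^1$ in \cite[(4.9)]{SST}, where their distance
is taken to be $O(h^2)$.
\end{remark}

\begin{remark}
The meshes need not be nested. Any $\eta$ comparable to $\sqrt h$ works in Lemma
\ref{lem}, so sequences such as $h_j=2^{-j}\hat h$ are covered too. Without
Assumption \ref{as:approx}, the matrix inequalities above and $B_h\preceq M_h$ still
bound both discrete factors by $\frac\gamma{2\alpha}(\|e_h\|^2+\|m_h\|^2)$. So the
iteration count is bounded independently of $h$ whenever $z_h^0$ and $z_h^*$ are
bounded in $L^2$.
\end{remark}

\subsection{Why the original statement must be amended}\label{sec:4.2}

The following examples play no part in the proof above. In all of them
$\Omega=(-1,1)^2$ and $y_d=y_r=0$. Since $a\le0\le b$, the functions $\Phi$ and
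$\Phi_h$ are nonnegative and vanish at $0$. We take $z^*=z_h^*=0$ and $z_h^0=I_hz^0$,
so that all the printed hypotheses of \cite[Theorem 4]{SST} hold.

\begin{example}[the factor $\tau_h^\gamma$]
Let $L=-\Delta$ and $z^0=(0,0,\mu^0)$ with $0\ne\mu^0\in C_c^\infty(\Omega)$.
Assumption \ref{as:approx} holds, and \eqref{main2} gives
$\tau_h^\gamma\to4\tau>\tau$.
\end{example}

\begin{example}[Assumption \ref{as:approx}(a) cannot be omitted]
Let $L=-\Delta$. We choose $h_j$ and $g_j\in C_c(\Omega)$ recursively for $j\ge1$.
Given $s_j=\sum_{i<j}2^{-i}g_i$, take $h_j\le8^{-j}$ with
$\|I_{h_j}s_j-s_j\|\le8^{-j}$. Then take $0\le g_j\le1$ with $\|g_j\|\le8^{-j}$ and
$g_j=1$ at all interior nodes of $\mathcal T_{h_j}$. The function
$\mu^0=\sum_j2^{-j}g_j$ is continuous, and $\|\mu^0-s_j\|\le8^{-j}$. All terms are
nonnegative, so
\[
\|I_{h_j}\mu^0\|^2\ge\|I_{h_j}s_j\|^2+4^{-j}\|I_{h_j}g_j\|^2
\ge\|\mu^0\|^2-C8^{-j}+4^{-j}(|\Omega|-o(1)).
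\]
For $z^0=(0,0,\mu^0)$ this gives $(\tau_{h_j}-\tau)/h_j\to\infty$.
\end{example}

\begin{example}[Assumption \ref{as:approx}(b) cannot be omitted]
We use the coefficients of Meyers \cite{Meyers}. In polar coordinates let
\[
a(y,v)=\int_\Omega\big(y_rv_r+s^2r^{-2}y_\varphi v_\varphi\big)\,dx,\qquad
s=\tfrac14,\qquad \sigma=r^s\cos\varphi .
\]
Assumption \ref{as:L} holds. Fix $\alpha\ge\|E\|$, so that
$\|w\|^2\le\alpha\,a(w,w)$ on $H_0^1(\Omega)$. For $g\in C_c^\infty([0,1))$,
differentiation gives
\[
A\big(\sigma g(r^2)\big)=\sigma\,(Dg)(r^2),\qquad
(Dg)(t)=-4\big(tg''(t)+(1+s)g'(t)\big).
\]
This holds weakly across the origin, because the boundary term on a circle of radius
$r$ is $O(r^s)$. By prescribing $g(0)$, $g'(0)$ and $g''(0)$ we arrange that
$g(0)=1$, $(Dg)(0)=-1$ and $\alpha(D^2g)(0)=-1$. Put
\[
q=\sigma g(r^2),\qquad e=q+\alpha A^2q,\qquad \rho=q+Aq .
\]
Both $e$ and $\rho$ are $r^{2+s}\cos\varphi$ times a function in
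$C_c^\infty(\Omega)$, so they belong to $C_c^2(\Omega)$. Take $z^0=(-e,0,0)$ and
$\beta\ge\|e\|_{L^\infty}$. Then Assumption \ref{as:approx}(a) holds, and the last
three terms of \eqref{identity} are $O(h)$ as before.

To bound the first term from below, let $A_h=(E_h|_{Y_h})^{-1}$ and let $P_h$ be the
$L^2$ projection onto $Y_h$. Since $R_h=(I+\alpha A_h^2)^{-1}P_h$,
\[
\langle e,R_he\rangle\ge2\langle e,v_h\rangle-\|v_h\|^2-\alpha\|A_hv_h\|^2
\qquad(v_h\in Y_h),
\]
while $\langle e,Re\rangle=\langle e,q\rangle=\|q\|^2+\alpha\|Aq\|^2$. Choose
$v_h=E_hAq$ and put $d=q-v_h$. Then $\|A_hv_h\|=\|P_hAq\|\le\|Aq\|$, the function $d$
is $a$-orthogonal to $Y_h$, and $a(d,d)\le a(q,q)$. Hence
\begin{align*}
\langle e,(R_h-R)e\rangle&\ge-2\alpha\,a(Aq,d)-\|d\|^2\\
&=2\alpha\,a(d,d)-2\alpha\,a(\rho-I_h\rho,d)-\|d\|^2\ \ge\ \alpha\,a(d,d)-Ch .
\end{align*}
A cell containing the origin contains a disc $V$ of radius $\kappa h$. On $V$ the
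gradient $\nabla v_h$ is constant and $\nabla(q-\sigma)=O(h^{1+s})$. By scaling,
\[
\|\nabla d\|_{L^2(V)}\ge h^s\min_{\xi\in\mathbb R^2}
\|\nabla\sigma-\xi\|_{L^2(V/h)}-Ch^{2+s}.
\]
The minimum is positive, because $\sigma$ is not affine on any disc. It depends
continuously on the center of $V/h$, which lies in the closed unit disc, so it has a
positive lower bound independent of $h$. Therefore $a(d,d)\ge ch^{2s}$, and
$\tau_h-\tau\ge c\sqrt h$ for all small $h$.
\end{example}

\section{Concluding remarks}\label{sec:5}

The mesh independence estimate for the mABCD method follows, in two-sided form, from
the identity \eqref{identity}. One of its terms is bounded by the resolvent identity,
two by the Cauchy--Schwarz inequality, and one by Lemma \ref{lem}. The same lemma
shows that the closed form $\mu$-step adds $\frac{n+1}{2\alpha}\|\mu^*-\mu^0\|^2$ to
the limiting convergence factor. As $h\to0$, this enlarges the bound on the number of
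iterations by a factor of at most $\sqrt{n+2}$. The practical conclusion of Song, Sun
and Toh, that this bound does not grow under mesh refinement, therefore stands.

\begin{thebibliography}{99}
\bibitem{BS} S.~C. Brenner and L.~R. Scott, \emph{The Mathematical Theory of Finite
Element Methods}, 3rd ed., Springer, 2008.
\bibitem{Cui} Y.~Cui, \emph{Large Scale Composite Optimization Problems with Coupled
Objective Functions: Theory, Algorithms and Applications}, PhD thesis, National
University of Singapore, 2016.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation},
Springer, 1993.
\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains},
Pitman, 1985.
\bibitem{LST} X.~Li, D.~Sun and K.-C. Toh, A block symmetric Gauss--Seidel
decomposition theorem for convex composite quadratic programming and its
applications, \emph{Math. Program.} 175 (2019), 395--418.
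\bibitem{Meyers} N.~G. Meyers, An $L^p$-estimate for the gradient of solutions of
second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} (3) 17
(1963), 189--206.
\bibitem{SCY} X.~Song, B.~Chen and B.~Yu, An efficient duality-based approach for
PDE-constrained sparse optimization, \emph{Comput. Optim. Appl.} 69 (2018), 461--500;
arXiv:1708.09094.
\bibitem{SCY2} X.~Song, B.~Chen and B.~Yu, Mesh independence of an accelerated block
coordinate descent method for sparse optimal control problems, arXiv:1709.00005, 2017.
\bibitem{SST} X.~Song, D.~Sun and K.-C. Toh, Mesh independence of a majorized ABCD
method for sparse PDE-constrained optimization problems, arXiv:2001.02118, 2020.
\bibitem{Stadler} G.~Stadler, Elliptic optimal control problems with $L^1$-control
cost and applications for the placement of control devices, \emph{Comput. Optim.
Appl.} 44 (2009), 159--181.
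\bibitem{Thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic
Problems}, 2nd ed., Springer, 2006.
\bibitem{Wathen} A.~J. Wathen, Realistic eigenvalue bounds for the Galerkin mass
matrix, \emph{IMA J. Numer. Anal.} 7 (1987), 449--457.
\end{thebibliography}

\end{document}
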